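# Marginal and Posterior Distributions of Deep Generative Networks without Enumerating Their Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal and posterior distributions of a Deep Generative Network (DGN) with Continuous Piecewise Affine (CPA) nonlinearities are known in closed form, as sums over the regions of its latent partition. These sums can have exponentially many terms in the latent dimension. We show that, for observations drawn from the model, the marginal, a posterior sample and the E-step can be computed with $N^{O(k+1)}$ evaluations of the network. Here $N$ bounds the dimensions, the Lipschitz constant and the inverse accuracy. The integer $k$ counts the latent directions in which the slope of the nonlinear part, measured in units of the noise, exceeds a threshold of order $1/\log^2N$. The weights, the depth and the number of regions are arbitrary. The exponent is optimal up to a constant, and the threshold up to logarithmic factors. A more general version gives polynomial-time inference in deep random ReLU networks at low noise.

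## 1 Introduction

A DGN models an observation $x\in\mathbb R^D$ as a noisy image of a Gaussian latent vector $z\in\mathbb R^S$. Likelihood-based training and model comparison need the marginal $p(x)$ and the posterior $p(z|x)$. Variational autoencoders [2] approximate both without controlling the error.

Balestriero, Paris and Baraniuk [1, Theorem 1] obtained exact expressions for CPA networks, with one Gaussian integral per region. They identify the dependence on the latent dimension as their main limitation, and they ask for tractable approximations with error bounds.

Later work roughly falls into three groups.

(i) Generic methods are exponential in high dimension. Quadrature suits very small $S$ [3]. Sampling with an arbitrary $\ell$-Lipschitz log-likelihood takes $\Theta(\ell e^{\ell^2/8})$ queries [4], and $\ell$ can be of order $\sqrt S/\log^2N$ even in our case $k=0$.

(ii) Polynomial-time guarantees use special structure. Xun, Gupta and Price [5] treat linear measurements of a log-concave prior, or of a locally log-concave prior with side information. Daras et al. [6], building on [7], treat random expansive ReLU networks. They bound the Wasserstein error for a Gibbs measure built from noiseless measurements, and they do not compute a marginal.

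(iii) Without restrictions, inversion is NP-hard [9] and posterior sampling is cryptographically hard [8].

***We compute the marginal and posterior of any CPA DGN at a cost that is exponential only in the number of latent directions where its nonlinearity is significant relative to the noise. No convexity, smoothness or randomness of the weights is required.***

The algorithm is randomized and approximate, and its guarantee concerns observations drawn from the model. Our contributions are as follows.

**[C1]** We replace the sum over regions by a computation of cost $N^{O(k+1)}$, where $k\le S$ is read from the weights (Sec. 3.1). We deduce this from a condition on the per-region slopes that deep random ReLU networks also satisfy (Sec. 3.2).

**[C2]** We show that the exponent and the threshold are nearly optimal, and that arbitrary observations are NP-hard even when $k=0$ (Sec. 3.3).

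**[C3]** We prove that the Hessian of the negative log-posterior is, outside a rare set, a positive matrix plus the divergence of a small matrix field. The field is controlled by first derivatives of the network alone. We show that this suffices for annealed sampling (Sec. 4).

All proofs are in the Supplementary Material.

## 2 Background

**CPA Deep Generative Networks.** A CPA network $g$ has a polyhedral partition $\Omega$, with $g(z)=A_\omega z+b_\omega$ on each $\omega\in\Omega$. We write $A(z)$ for the slope at $z$. Given prior and noise covariances $\Sigma_z,\Sigma_x$, we replace $g$ by $\Sigma_x^{-1/2}g(\Sigma_z^{1/2}\cdot)$ and rescale $x$. The model becomes
$$z\sim\gamma=\mathcal N(0,I_S),\qquad x=g(z)+\xi,\qquad \xi\sim\mathcal N(0,I_D).$$
With $\phi$ the Gaussian density, the formula of [1] reads
$$p(x)=\sum_{\omega\in\Omega}\phi(x;b_\omega,I+A_\omega A_\omega^T)\int_\omega\phi\big(z;\Sigma_\omega A_\omega^T(x-b_\omega),\Sigma_\omega\big)\,dz,\tag{1}$$
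where $\Sigma_\omega=(I+A_\omega^TA_\omega)^{-1}$. The posterior is the corresponding mixture of truncated Gaussians.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and TV for total variation distance. Cost counts function evaluations, real arithmetic and Gaussian draws. Matrix factorizations are charged their usual cubic cost.

**Two Standard Inequalities.** Let $B_d$ be fixed $m_1\times m_2$ matrices, and let $v^2=\max(\|\sum B_dB_d^T\|,\|\sum B_d^TB_d\|)$. Tropp [10, Theorem 1.5] shows that $\mathbb P(\|\sum\xi_dB_d\|\ge t)\le(m_1+m_2)e^{-t^2/2v^2}$. Hence
$$\Big(\mathbb E\big\|\textstyle\sum_d\xi_dB_d\big\|^q\Big)^{1/q}=O(\sqrt q\,v)\qquad\text{for }q\ge\max(2,\log(m_1+m_2)).\tag{2}$$

Next, let $\mathcal P_s$ be the semigroup of the Langevin diffusion $dZ=-\nabla U(Z)\,ds+\sqrt2\,dB$, where $\|\nabla^2U\|\le\Lambda$ and $\Lambda\ge1$. The reverse local Poincaré inequality [11, Theorem 4.7.2] gives
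$$|\nabla\mathcal P_s\varphi|\le\sqrt{2\Lambda}\,\sup|\varphi|\qquad\text{for }s\ge1.\tag{3}$$

## 3 Posterior and Marginal Distributions in High Latent Dimension

### 3.1 Networks with Arbitrary Weights

Every CPA network can be written as
$$g(z)=Mz+\psi(Wz),\qquad\psi\text{ CPA and 1-Lipschitz}.\tag{4}$$
For a feedforward network with 1-Lipschitz activations and noise $\sigma^2I$, one may take $M=0$ and $W=\sigma^{-1}\|W^L\|\cdots\|W^2\|\,W^1$. Upper indices denote layers. Linear skip connections can be placed in $M$.

**Theorem 1.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $g$ be as in (4), and let $N\ge\max(N_0,S,D,\|M\|+\|W\|,1/\epsilon)$ be an integer. Let $k$ be the number of singular values of $W(I+M^TM)^{-1/2}$ that exceed $c/\log^2N$. Given $M$, $W^TW$ and $x\sim p$, a randomized algorithm of cost $N^{O(k+1)}$ returns:*

1. *an estimate $\hat p$ with $\mathbb P(|\hat p/p(x)-1|>\epsilon)\le\epsilon$;*
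2. *a vector $\hat z$ with $\mathbb E\,\mathrm{TV}(\mathrm{Law}(\hat z|x),p(\cdot|x))\le\epsilon$;*
3. *for any given $F$ with $\mathbb EF(z,x)^2\le1$, an estimate $\hat F$ with $\mathbb E|\hat F-\mathbb E[F(z,x)|x]|\le\epsilon$.*

After scaling, the third item covers posterior moments and the expected complete log-likelihood, that is, the E-step.

Two families have $k=0$, and hence polynomial cost in every latent dimension:

- all networks whose Lipschitz constant before whitening is at most $c\sigma/\log^2N$;
- all residual networks $z+\psi_0(z)$ with $\mathrm{Lip}(\psi_0)\le c/\log^2N$, at every noise level. The cost is polynomial in $1/\sigma$.

Keeping only the relevant terms of (1), as suggested in [1], cannot give this bound. If $g$ is a small multiple of the coordinatewise absolute value, then $k=0$, yet each of its $2^S$ regions has posterior mass $2^{-S}$.

### 3.2 Stable Networks

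The slopes need not all be close to a single matrix. It suffices that they rarely change much over a step of the size of the posterior.

Given $M\in\mathbb R^{D\times S}$, let $\Pi$ be the orthogonal projection on its range. For $t\in[0,2]$, set
$$Q_t=\min(t,1)\,\Pi+(t-1)_+(I-\Pi),\qquad C_t=(I+M^TQ_tM)^{-1}.$$
The precisions $Q_t$ gradually reveal $\Pi x$, and then the rest of $x$. The matrix $C_t$ is the posterior covariance of the linear model with slope $M$. Below, $K$ is a large absolute constant and $c_0$ a small one.

**Definition 1.** A network $g$ is *$N$-stable about $M$* if $S,D,\|M\|,\mathrm{Lip}(g)\le N$ and the following holds for some $\kappa\in[1,N]$. For each $t\in[0,2]$ and each jointly Gaussian pair of standard vectors $z,z'$ with $\mathrm{Cov}(z-z')\preceq2C_t$, with probability at least $1-N^{-K}$,
$$\kappa^{-1}I\preceq C_t^{1/2}\big(I+A(z)^TQ_tA(z)\big)C_t^{1/2}\preceq\kappa I,\tag{5}$$
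$$\big\|Q_t^{1/2}\big(A(z')-A(z)\big)C_t^{1/2}\big\|\le\delta:=c_0\,\kappa^{-3/2}/\log^{2}N.\tag{6}$$
We allow $(g,M)$ to be random and independent of $(z,z')$, provided $M^TM$ and $\kappa$ are deterministic. All probabilities and expectations, here and below, then include this randomness.

At $t=2$, condition (5) says that most of the covariances $\Sigma_\omega$ in (1) are comparable to $C_2$.

**Theorem 2.** *Write the latent vector in some orthonormal basis as $(a,z)\in\mathbb R^k\times\mathbb R^{S-k}$. Let $N\ge\max(N_0,S,D,\mathrm{Lip}(g),1/\epsilon)$ be an integer. Suppose that the random network $g(a,\cdot)$, with $a\sim\mathcal N(0,I_k)$, is $N$-stable about $M$. Then, given the basis and $M$, the three outputs of Theorem 1 can be computed at cost $N^{O(k+1)}$.*

For an application, fix a depth $L$ and widths $D^0=S,D^1,\dots,D^L=D$, with an affine last layer. Let the activation $\rho$ have slopes $\rho_+\ge\rho_-\ge0$ on the two half-lines, with $\rho(0)=0$ and $\rho_+^2+\rho_-^2=2$. This covers the normalized ReLU and leaky-ReLU. Draw the entries of $W^\ell$ from $\mathcal N(0,1/D^{\ell-1})$ and the biases from $\mathcal N(0,b^2)$, all independently, with $b\ge0$. Let the noise covariance be $\sigma^2I$, and put $\beta=D/(S\sigma^2)$.

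**Corollary 1.** *There is a constant $K_L$ with the following property. Let $N\ge\max(N_0,D^0,\dots,D^L,1/\sigma,1/\epsilon)$, and assume*
$$S\ge K_L\log N,\qquad\min_{\ell\ge1}D^\ell\ge K_LS\log^4N.$$
*If $\beta\ge K_L\log^8N$ or $\beta\le1/(K_L\log^4N)$, the three outputs can be computed at cost $N^{O(L)}$.*

The widths need not increase from one layer to the next, and no initial estimate of $z$ is needed.

### 3.3 Lower Bounds

The next two statements adapt ideas from [8] and [9], respectively.

**Proposition 1.** *Let $q\ge2$ and $k\ge1$ be integers. Consider CPA networks with $S=D=k$ and Lipschitz constant at most $800q^2k^{3/2}\sqrt{\log 2k}$. An algorithm that accesses the network only by evaluation, and satisfies item 2 of Theorem 1 with $\epsilon=1/4$ on all of them, needs at least $q^k/2-1$ evaluations.*

Taking $q=\lfloor N^{1/8}\rfloor$ shows that cost $N^{\Omega(k)}$ is necessary for $k\le N^{1/3}$. Taking $q=2$ and $k=\lceil\log^{5/4}N\rceil$ shows that the threshold $c/\log^2N$ cannot be raised to $\log^2N$.

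**Proposition 2.** *For an arbitrary given $x$, approximating $p(x)$ within a factor 2 is NP-hard, even for ReLU networks with $k=0$ in Theorem 1.*

## 4 Annealed Inference in Deep Generative Networks

In this section $g$ is $N$-stable and $k=0$. Appendix A.5 adds the remaining $k$ coordinates.

A quantity is *polynomial* if it is at most $N^{O(1)}$, and *negligible* if it is at most $N^{O(1)-\Omega(K)}$. The implied constants do not depend on $K$. We choose $K$ first, then $c_0$, then $N_0$. In particular, $\delta\ge N^{-2}$.

### 4.1 Annealing Step

Subtract $g(0)$ from $g$ and from $x$. Let $\bar g$ be $g$ followed by the projection on the ball of radius $N^2$. With $r=N^{-12}$ and $\zeta\sim\gamma$, set
$$\tilde g(z)=\mathbb E_\zeta\,\bar g\big(\sqrt{1-r^2}\,z+r\zeta\big).$$
All derivatives of $\tilde g$ are bounded, and those of order at most three are polynomial.

**Lemma 1.** *The joint laws of $(z,x)$ under $g$ and $\tilde g$ are within $N^{-10}$ in $L^1$. Moreover, $\tilde g$ satisfies (5) and (6) with $2\kappa$ and $5\delta$, except with negligible probability.*

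From now on the data come from $\tilde g$, with latent vector $z_*$. We anneal along a Gaussian observation process, as in stochastic localization [12] and in [5].

Let $n=2N^7$, and write $Q_j,C_j$ for the matrices at $t=j/N^7$. Set $y_j=Q_j\tilde g(z_*)+\zeta_j$, where $\zeta_0=0$ and the increments $\zeta_j-\zeta_{j-1}\sim\mathcal N(0,Q_j-Q_{j-1})$ are independent. Then $y_n=x$. The bridge $y_j-Q_jx=\zeta_j-Q_j\zeta_n$ is independent of $(z_*,x)$, so the whole path can be simulated from $x$.

The law of $z_*$ given $y_0,\dots,y_j$ is $\nu_j\propto e^{-U_j}$, with
$$U_j(z)=\tfrac12|z|^2-\langle y_j,\tilde g(z)\rangle+\tfrac12\tilde g(z)^TQ_j\tilde g(z).$$
Let $P_j$ be the kernel obtained by running $dZ=-C_j\nabla U_j(Z)\,ds+\sqrt{2C_j}\,dB$ for time $N^2+1$. It preserves $\nu_j$. We use these kernels in a sequential Monte Carlo sampler [13].

**Algorithm 1.**

1. Simulate the path from $x$, and draw $m=N^{28}$ particles from $\gamma$.
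2. For $j=1,\dots,n$, weight the particles by $w_j=e^{U_{j-1}-U_j}$ and record the mean weight. Resample $m$ particles in proportion to the weights, and move each independently by $P_j$.
3. Return the first particle as $\hat z$. Return $\phi(x;0,I)$ times the product of the mean weights as $\hat p$.

### 4.2 Curvature Step

Fix $j$ and drop it from the notation. In the coordinates $u=C^{-1/2}z$, the dynamics is the ordinary Langevin diffusion for $U$. The faces of the partition can give $\nabla^2U$ very large negative eigenvalues. The next two lemmas show that their contribution is a divergence, which the diffusion averages out.

**Lemma 2.** *There are symmetric matrix fields $G,X_1,\dots,X_S$, bounded together with their derivatives, such that*
$$\nabla^2U=G+\sum_i(\partial_iX_i-X_i\,\partial_iU).\tag{7}$$
*With $\lambda=1/(4\kappa)$ and*
$$V=\Big(\lambda-\lambda_{\min}\big(G-2\textstyle\sum_iX_i^2\big)\Big)_+,\tag{8}$$
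*the quantity $\mathbb E\int V^2d\nu$ is negligible.*

**Lemma 3.** *Let $U$ be a positive definite quadratic form plus a smooth function that is bounded together with its derivatives. Suppose that $\|\nabla^2U\|\le\Lambda$ with $\Lambda\ge1$, and that (7) holds for symmetric fields bounded together with their derivatives. Let $\lambda>0$, define $V$ by (8), and let $\nu\propto e^{-U}$. Then, for $T\ge0$,*
$$\int\sup_{|\varphi|\le1}|\nabla\mathcal P_{T+1}\varphi|\,d\nu\le\sqrt{2\Lambda S}\,\Big(e^{-\lambda T}+\lambda^{-1}\|V\|_{L^2(\nu)}\Big).$$

Lemma 3 is a matrix variant of the Bakry–Émery argument [11]. Scalar distribution-valued and variable curvature bounds appear in [15, 16]. In Lemma 2, the idea of writing a rough term as the generator applied to a smoother one comes from regularization by noise [17].

### 4.3 Mixing Step

Lemma 3 is local, and it does not exclude distant modes. To exclude them, we use the fact that $z_*$ is a posterior sample at every stage. See [14] for a different analysis of annealing, through weak Poincaré inequalities.

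**Lemma 4.** *For every $j$, $\mathbb E\,\mathrm{TV}(P_j(z_*,\cdot),\nu_j)$ is negligible.*

The particles of Algorithm 1 therefore behave as independent posterior samples, which leads to Theorem 2.

## 5 Conclusions

The cost of inference in a CPA DGN can be bounded by the variation of its slopes relative to the noise, however many regions it has. Our exponents are large, and we do not claim a practical algorithm. Two questions remain open: whether the threshold in Theorem 1 can be made constant, and what happens to random networks in the range of $\beta$ that Corollary 1 omits.

## Broader Impacts

This work is theoretical. If the data density is at most $Rp$, the error bounds grow by at most a factor $R$. They say nothing about arbitrary outliers, and should not be read as a certificate for anomaly detection.

# Supplementary Material

## A Proofs

When the network is random, all conditioning below includes $(g,M)$.

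### A.1 Proof of Lemma 1

Put $z^r=\sqrt{1-r^2}\,z+r\zeta$. The map $\bar g$ is $N$-Lipschitz and agrees with $g$ on $|z|\le N$. Hence
$$\mathbb E|g(z)-\tilde g(z)|\le Nr\sqrt{2S}+e^{-N}\le N^{-10}.$$
The $L^1$ distance between two Gaussians with identity covariance is at most the distance between their means. This proves the first claim.

We have $\mathrm{Cov}(z-z^r)\preceq2r^2I\preceq2C_t$. Let $\mathcal B$ be the event that $|z^r|\ge N$ or that (6) fails for $(z,z^r)$. Its probability is negligible. The slope of $\tilde g$ is $\tilde A(z)=\sqrt{1-r^2}\,\mathbb E[\nabla\bar g(z^r)|z]$, so
$$\|Q_t^{1/2}(\tilde A(z)-A(z))C_t^{1/2}\|\le\delta+Nr^2+2N\,\mathbb P(\mathcal B|z).$$
By Markov's inequality, this is at most $2\delta$ except with negligible probability. The triangle inequality gives (6) with $5\delta$.

Condition (5) says that the singular values of
$$\begin{pmatrix}C_t^{1/2}\\ Q_t^{1/2}A(z)C_t^{1/2}\end{pmatrix}\tag{9}$$
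lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Replacing $A$ by $\tilde A$ moves them by at most $2\delta\le2c_0\kappa^{-1/2}$, which gives (5) with $2\kappa$. ∎

### A.2 Proof of Lemma 2

Let $f(u)=Q^{1/2}\tilde g(C^{1/2}u)$, with Jacobian $J$ and component Hessians $H_d=\nabla^2f_d$. Apply the pseudoinverse of $Q^{1/2}$ to $y_j$ and add independent standard noise on $\ker Q$. This gives a vector $x'=f(u_*)+\xi_*$, where $u_*\sim\mathcal N(0,C^{-1})$ and $\xi_*\sim\mathcal N(0,I_D)$ are independent.

Write $\xi=\xi(u)=x'-f(u)$. Up to a constant, $U=\frac12u^TCu+\frac12|\xi|^2$. Thus
$$\nabla U=Cu-J^T\xi,\qquad\nabla^2U=C+J^TJ-\sum_d\xi_dH_d.$$

**The identity.** Let $\mathcal T_s$ be the Ornstein–Uhlenbeck semigroup with generator $\mathcal L=\Delta-Cu\cdot\nabla$. Define
$$R_d=\int_0^1\mathcal T_sH_d\,ds,\qquad X_i=\sum_d\xi_d\,\partial_iR_d,\qquad E=\sum_{i,d,e}J_{ei}(\xi_d\xi_e-1_{d=e})\,\partial_iR_d.$$
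Since $\mathcal LR_d=\mathcal T_1H_d-H_d$ and $\partial_i\xi_d=-J_{di}$,
$$\sum_i(\partial_iX_i-X_i\partial_iU)=\sum_d\xi_d(\mathcal T_1H_d-H_d)+E.$$
So (7) holds with
$$G=C+J^TJ-\sum_d\xi_d\mathcal T_1H_d-E.$$
For fixed $x'$, these fields and their derivatives are bounded.

Since $\nu$ is the law of $u_*$ given $x'$, we have $\mathbb E\int V^2d\nu=\mathbb EV(u_*)^2$. We may therefore treat $u\sim\mathcal N(0,C^{-1})$ and $\xi\sim\mathcal N(0,I)$ as independent. Also $V\le N^{O(1)}(1+|\xi|^2)$. By Cauchy–Schwarz, it suffices to show that $V=0$ except with negligible probability.

**Reduction to first derivatives.** Fix $u$ and $s\in(0,1]$. The Ornstein–Uhlenbeck process started at $u$ is
$$u_s=e^{-sC}u+\Sigma_s^{1/2}\zeta,\qquad\Sigma_s=C^{-1}(I-e^{-2sC}).$$
Because $C\preceq I$, the Gaussian vector $w=\Sigma_s^{-1/2}\zeta$ has covariance $\Sigma_s^{-1}\preceq(2/s)I$. Put
$$\Delta_s=J(u_s)-J(u),\qquad\alpha_s=(\mathbb E_\zeta\|\Delta_s\|^2)^{1/2}.$$
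Gaussian integration by parts gives
$$(\mathcal T_sH_d)_{ab}=\mathbb E_\zeta[w_b(\Delta_s)_{da}],$$
$$\Theta_{diab}:=\mathbb E_\zeta\,\partial_{iab}f_d(u_s)=\mathbb E_\zeta\big[(w_iw_b-(\Sigma_s^{-1})_{ib})(\Delta_s)_{da}\big].$$
We could subtract $J(u)$ because the weights have mean zero. The tensor $\Theta$ is symmetric in $i,a,b$.

We need three bounds. Let $v$ be a unit vector. Bessel's inequality, applied for each $d$, gives
$$\sum_d|\mathcal T_1H_d\,v|^2\le2\alpha_1^2.\tag{10}$$
Next, $\mathrm{Var}(w^T\Xi w)\le8s^{-2}\|\Xi\|_F^2$ for every matrix $\Xi$. By duality, again for each $d$,
$$\sum_{d,i,b}\Big(\sum_a\Theta_{diab}v_a\Big)^2\le8s^{-2}\,\mathbb E_\zeta|\Delta_sv|^2\le8\alpha_s^2/s^2.\tag{11}$$
Finally, let $\Xi\in\mathbb R^{S\times S}$ and $\Xi'\in\mathbb R^{D\times S}$ have unit Frobenius norm. Then
$$\sum\Theta_{diab}\Xi_{ai}\Xi'_{db}=\mathbb E_\zeta\big[(\Xi'w)^T\Delta_s\Xi w\big]-\mathbb E_\zeta\,\mathrm{Tr}(\Xi'^T\Delta_s\Xi\Sigma_s^{-1})\le\frac{6\alpha_s}s.\tag{12}$$
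Indeed, $\mathbb E|\Xi w|^4$ and $\mathbb E|\Xi'w|^4$ are at most $3(2/s)^2$, so the first term is at most $2\sqrt3\,\alpha_s/s$. The second is at most $2\alpha_s/s$ in absolute value.

Stack $\partial_1R_d,\dots,\partial_SR_d$ into an $S^2\times S$ matrix $\mathbf R_d$. The tensor $\partial_i(\mathcal T_sH_d)_{ab}$ is obtained from $\Theta$ by applying the contraction $e^{-sC}$ to the index $i$. Integrating (11) and (12) over $s$ therefore gives
$$\max\Big(\big\|\textstyle\sum_d\mathbf R_d^T\mathbf R_d\big\|,\big\|\sum_d\mathbf R_d\mathbf R_d^T\big\|\Big)^{1/2}\le\bar\alpha:=6\displaystyle\int_0^1\alpha_s\frac{ds}s.\tag{13}$$

**Use of stability.** Now let $u$ be random. The vectors $C^{1/2}u$ and $C^{1/2}u_s$ are standard Gaussians whose difference has covariance $2(I-e^{-sC})\preceq2C$. Moreover,
$$\alpha_s\le5\delta+2N\,\mathbb P(\|\Delta_s\|>5\delta\mid u)^{1/2}.$$
By Lemma 1, $\mathbb E(\alpha_s-5\delta)_+$ is negligible, uniformly in $s$. We also have $\mathbb E\alpha_s\le N^{O(1)}\sqrt s$, because $J$ has a polynomial Lipschitz constant and $\mathbb E|u_s-u|^2\le2sS$.

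Put $q=K\log N$. Split the integral in (13) at $s=N^{-K}$, and apply Markov's inequality and Lemma 1. Except with negligible probability,
$$\bar\alpha=O(q\delta),\qquad\alpha_1\le6\delta,\qquad(2\kappa)^{-1}I\preceq C+J^TJ\preceq2\kappa I.$$

**Use of the noise.** Fix such a $u$, and take $L^q$ norms over $\xi$. By (2) and (10), $\|\sum_d\xi_d\mathcal T_1H_d\|$ has $L^q$ norm $O(\sqrt q\,\delta)$.

The matrix $\mathbf X=\sum_d\xi_d\mathbf R_d$ satisfies $\mathbf X^T\mathbf X=\sum_iX_i^2$. By (2) and (13), $\|\mathbf X\|$ has $L^q$ norm $O(q^{3/2}\delta)$.

To bound $E$, take an independent copy $\xi'$ of $\xi$, and set $\xi^\pm=(\xi\pm\xi')/\sqrt2$. These two vectors are independent, and $2\,\mathbb E[\xi_d^+\xi_e^-|\xi]=\xi_d\xi_e-1_{d=e}$. By Jensen's inequality, the $L^q$ norm of $\|E\|$ is at most twice that of
$$\Big\|\sum_e\xi_e^-\sum_iJ_{ei}X_i(\xi^+)\Big\|.$$
We have $\sum_e(\sum_iJ_{ei}X_i)^2\preceq\|J\|^2\sum_iX_i^2$ and $\|J\|^2\le2\kappa$. Applying (2) conditionally on $\xi^+$ shows that $\|E\|$ has $L^q$ norm $O(q^2\sqrt\kappa\,\delta)$.

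Each of these three quantities exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}=N^{-K}$. Outside these events,
$$\lambda_{\min}\Big(G-2\sum_iX_i^2\Big)\ge\frac1{2\kappa}-O\big(q^2\sqrt\kappa\,\delta+q^3\delta^2\big)\ge\frac1{2\kappa}-\frac{O(K^3c_0)}\kappa.$$
For small $c_0$ this is at least $\lambda$, so $V=0$. ∎

### A.3 Proof of Lemma 3

The function $V$ is bounded and Lipschitz. We use only that $V\ge0$ and $G-2\sum X_i^2+VI\succeq\lambda I$. We may thus replace $V$ by a mollification plus a small constant, and pass to the limit at the end.

Let $H=\nabla^2U$. Let $Z_s$ be the diffusion started at $u$, and let $Y_s$ be its Jacobian with respect to $u$, so that $\dot Y_s=-H(Z_s)Y_s$. Define
$$\chi_s=\exp\Big(-\int_0^sV(Z_{s'})\,ds'\Big),\qquad\mathcal M_s(u)=\mathbb E_u[\chi_s^2\,Y_s^TY_s].$$
The noise is additive and the derivatives of the drift are bounded. Hence $\mathcal M_s$ and its spatial derivatives are bounded on finite time intervals. Together with the Gaussian tails of $\nu$, this justifies the integrations by parts below.

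The Markov property gives $\mathcal M_{s+h}(u)=\mathbb E_u[\chi_h^2Y_h^T\mathcal M_s(Z_h)Y_h]$, and so
$$\partial_s\mathcal M=(\Delta-\nabla U\cdot\nabla)\mathcal M-H\mathcal M-\mathcal MH-2V\mathcal M.$$
Pair this with $\mathcal M$, substitute (7), and integrate by parts:
$$\frac12\frac d{ds}\int\|\mathcal M\|_F^2\,d\nu=\int\Big(\sum_i\big[4\,\mathrm{Tr}(X_i\mathcal M\,\partial_i\mathcal M)-\|\partial_i\mathcal M\|_F^2\big]-2\,\mathrm{Tr}\big((G+VI)\mathcal M^2\big)\Big)d\nu.$$
Each bracket is at most $4\,\mathrm{Tr}(X_i^2\mathcal M^2)$. The right side is therefore at most $-2\lambda\int\|\mathcal M\|_F^2d\nu$. Since $\mathcal M_0=I$, we obtain
$$\mathbb E_\nu[\chi_s^2\|Y_s\|^2]\le\int\mathrm{Tr}\,\mathcal M_s\,d\nu\le Se^{-2\lambda s}.\tag{14}$$

Let $|\varphi|\le1$. Differentiating the flow and using the Markov property shows that $m_s=Y_s^T\nabla\mathcal P_{T+1-s}\varphi(Z_s)$ is a bounded martingale on $[0,T]$. The product rule gives
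$$m_0=\mathbb E_u\Big[\chi_Tm_T+\int_0^TV(Z_s)\chi_sm_s\,ds\Big].$$
By (3),
$$|\nabla\mathcal P_{T+1}\varphi(u)|\le\sqrt{2\Lambda}\;\mathbb E_u\Big[\chi_T\|Y_T\|+\int_0^TV(Z_s)\chi_s\|Y_s\|\,ds\Big].$$
The right side does not depend on $\varphi$. Integrate it against $\nu$, and use Cauchy–Schwarz, stationarity and (14). ∎

### A.4 Proof of Lemma 4

**Consecutive stages.** For $j\ge1$, let $\mathcal E_j$ be the event that $|y_{j-1}|,|y_j|\le2N^2$ and $|y_j-y_{j-1}|\le2N^{-5/2}$. Its complement has negligible probability, because $\|Q_j-Q_{j-1}\|\le N^{-7}$ and $|\tilde g|\le N^2$.

On $\mathcal E_j$ we have $|U_j-U_{j-1}|\le1/3$ everywhere. Hence $\nu_j$ and $\nu_{j-1}$ are within a factor 2 of each other. Both potentials have polynomially bounded Hessians.

Let $\Gamma(z)=\sup_{|\varphi|\le1}|\nabla P_j\varphi(z)|$. Apply Lemmas 2 and 3 with $T=N^2$, and use $\|C_j^{-1/2}\|\le2N$ to return to the coordinates $z$. This shows that
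$$\mathbb E\Big[1_{\mathcal E_j}\int\Gamma\,d\nu_j\Big]\text{ is negligible.}\tag{15}$$

**Inserting one kernel.** We claim that
$$\mathbb E\,\mathrm{TV}\big(P_{j-1}P_j(z_*,\cdot),P_j(z_*,\cdot)\big)\text{ is negligible.}\tag{16}$$
Condition on $y_0,\dots,y_j$ in $\mathcal E_j$, so that $z_*\sim\nu_j\le2\nu_{j-1}$. Let $Z_s$ be the stationary diffusion of stage $j-1$. Put $d(z,z')=\mathrm{TV}(P_j(z,\cdot),P_j(z',\cdot))$.

Let $1/h$ be an integer. By convexity, the triangle inequality and stationarity, the conditional expectation in (16) is at most
$$2(N^2+1)h^{-1}\,\mathbb E\,d(Z_0,Z_h).$$

Let $\Lambda\ge1$ be a polynomial bound on $|\nabla U_{j-1}|$ over $|z|\le N+1$. Choose $1/h$ polynomial and large enough for two properties to hold:

- for every Brownian path, the flow $\Phi:Z_0\mapsto Z_h$ satisfies $\|\nabla\Phi-I\|\le1/(2S)$;
- from any $|Z_0|\le N$, we have $|Z_h-Z_0|\le1/\Lambda$ with probability at least $1-e^{-N}$.

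Let $\mathcal G$ be the event that $|Z_0|\le N$ and $|Z_h-Z_0|\le1/\Lambda$. For $\theta\in[0,1]$, the map $\Phi_\theta=(1-\theta)\,\mathrm{id}+\theta\Phi$ is a diffeomorphism with Jacobian determinant at least $1/2$. On $\mathcal G$, the density of $\nu_{j-1}$ at $Z_0$ is at most $e$ times its value at $\Phi_\theta(Z_0)$. Changing variables for each Brownian path gives
$$\mathbb E[1_{\mathcal G}\,d(Z_0,Z_h)]\le\int_0^1\mathbb E[1_{\mathcal G}\,\Gamma(\Phi_\theta(Z_0))]\,d\theta\le2e\int\Gamma\,d\nu_{j-1}\le4e\int\Gamma\,d\nu_j.$$
Outside $\mathcal G$, use $d\le1$ and the fact that $\mathbb E\,\nu_{j-1}(|z|>N)=\gamma(|z|>N)$ is negligible. With (15), this proves (16).

**Telescoping.** Applying a common kernel does not increase total variation. Hence
$$\mathrm{TV}\big(P_0P_1\cdots P_j(z_*,\cdot),P_j(z_*,\cdot)\big)\le\sum_{i=1}^j\mathrm{TV}\big(P_{i-1}P_i(z_*,\cdot),P_i(z_*,\cdot)\big).$$
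The kernel $P_0$ is the standard Ornstein–Uhlenbeck kernel at time $N^2+1$, so $\mathbb E\,\mathrm{TV}(P_0(z_*,\cdot),\gamma)$ is negligible. Put $\mu_j=\gamma P_1\cdots P_j$. By (16), $\mathbb E\,\mathrm{TV}(P_j(z_*,\cdot),\mu_j)$ is negligible.

The measure $\mu_j$ is determined by $y_0,\dots,y_j$. Given these, the mean of $P_j(z_*,\cdot)$ is $\nu_jP_j=\nu_j$. By convexity, $\mathbb E\,\mathrm{TV}(\nu_j,\mu_j)$ is also negligible. The triangle inequality concludes. ∎

### A.5 Proof of Theorem 2

We first assume exact kernels and exact values of $\tilde g$.

**Unbiasedness.** Fix $a$, and run Algorithm 1 for $g(a,\cdot)$ on an arbitrary $x$. Condition on the simulated path. Let $\mathcal Z_j=\int e^{U_0-U_j}d\gamma$. Let $\hat{\mathcal Z}_j$ be the product of the first $j$ mean weights, and let $\hat\nu_j$ be the empirical measure of the particles after stage $j$. Then
$$\mathbb E[\hat{\mathcal Z}_j\hat\nu_j(\varphi)\mid\text{past}]=\hat{\mathcal Z}_{j-1}\hat\nu_{j-1}(w_jP_j\varphi),\qquad\mathcal Z_{j-1}\nu_{j-1}(w_jP_j\varphi)=\mathcal Z_j\nu_j(\varphi).$$
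Write $\tilde p$ for densities in the smoothed model. By induction and exchangeability of the particles, for every $x$ and $a$,
$$\mathbb E[\hat p\,\varphi(\hat z)\mid x,a]=\int\varphi(z)\,\tilde p(z,x|a)\,dz.\tag{17}$$

**Concentration.** Let $a$ be Gaussian and $x\sim\tilde p(\cdot|a)$. Condition on a path in $\bigcap_j\mathcal E_j$. Suppose the particles of stage $j-1$ are independent with law $\nu_{j-1}$. Each resampled particle then has law at most $2\nu_{j-1}\le4\nu_j$. After the move, the particles can be coupled with fresh independent draws from $\nu_j$, with failure probability at most
$$4m\int\mathrm{TV}(P_j(z,\cdot),\nu_j)\,\nu_j(dz).$$
By Lemma 4, all $n$ couplings succeed except with negligible probability.

With the fresh draws, $\hat p/\tilde p(x|a)$ is a product of $n$ independent averages, each with mean 1 and variance at most $1/m$. Its variance is at most $2n/m$. By (17), the actual ratio is nonnegative with mean 1. Therefore
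$$\mathbb E\Big|\frac{\hat p}{\tilde p(x|a)}-1\Big|=2\,\mathbb E\Big(1-\frac{\hat p}{\tilde p(x|a)}\Big)_+\le2\sqrt{2n/m}+\text{negligible}=O(N^{-10}),$$
once $K$ is a large enough absolute constant. With Lemma 1, this gives
$$\int\mathbb E\,|\hat p-p(x|a)|\,dx=O(N^{-10}).\tag{18}$$
In (18), $x$ is the integration variable and $a$ has its prior law. If $k=S$, we simply take $\hat p=\phi(x;g(a),I)$.

**The remaining coordinates.** Draw $m'=N^{14k+20}$ independent Gaussian vectors $a_i$, and run Algorithm 1 for each to obtain $(\hat p_i,\hat z_i)$. Return the average $\hat p$ of the $\hat p_i$. Return the latent vector $(a_i,\hat z_i)$ with probability proportional to $\hat p_i$.

We have $\|p(\cdot|a)-p(\cdot|a')\|_{L^1}\le N|a-a'|$. Divide $[-N,N]^k$ into at most $N^{14k}$ cubes of side $N^{-12}$. The Gaussian mass outside them is negligible. By Cauchy–Schwarz, the empirical frequencies of the cubes have expected $\ell_1$ error at most $\sqrt{N^{14k}/m'}=N^{-10}$. So the average of the densities $p(\cdot|a_i)$ is within $O(N^{-10})$ of $p$ in expected $L^1$ distance. With (18),
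$$\mathbb E_{x\sim p}\,|\hat p/p(x)-1|=\int\mathbb E|\hat p-p(x)|\,dx=O(N^{-10}).\tag{19}$$
Item 1 follows by Markov's inequality.

By (17), weighting the returned latent vector by $\hat p\,dx$ gives exactly the joint law of the smoothed model. Weighting it by $p(x)\,dx$ gives the joint law of the algorithm's input and output. By (19) and Lemma 1, the latter is within $O(N^{-10})$ of the true joint law. This proves item 2 with error $O(N^{-10})$.

For item 3, truncate $F$ at $\pm N^4$ and average it over $N^{12}$ independent runs. The truncation, sampling and averaging errors are at most $N^{-4}$, $O(N^{-6})$ and $N^{-2}$.

**Implementation.** The procedure makes $N^{O(k+1)}$ calls to kernels and weights. Let $x\sim p$. Except with probability $e^{-N}$, all paths $y_j$ and all particles have polynomial norm. This follows from Gaussian tail bounds, since each drift is $-C_jz$ plus a polynomially bounded term.

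Both $\tilde g(z)$ and its slope
$$\tilde A(z)=r^{-1}\sqrt{1-r^2}\;\mathbb E_\zeta[\bar g(z^r)\zeta^T]$$
can be estimated from $m''$ evaluations of $g$, with mean squared error $N^{O(1)}/m''$. Simulate each diffusion by the Euler scheme with step $h'$, using fresh estimates in
$$\nabla U_j=z-\tilde A^T(y_j-Q_j\tilde g).$$
Given the draws used in these estimates, both drifts have linear growth. Girsanov's theorem bounds the relative entropy of the exact path with respect to the simulated one by
$$\frac14\int_0^{N^2+1}\mathbb E\big|\nabla U_j(Z_s)-\widehat{\nabla U_j}(Z_{h'\lfloor s/h'\rfloor})\big|^2ds\le N^{O(1)}(h'+1/m'').$$
The log-weights are likewise estimated with mean squared error $N^{O(1)}/m''$.

Take $1/h'$ and $m''$ to be sufficiently large, of size $N^{O(k+1)}$. By Pinsker's and Chebyshev's inequalities and a union bound, the exact and simulated procedures can be coupled as follows. With probability $1-O(N^{-10})$, all moves and selections agree, and the two values of $\hat p$ differ by a factor $1\pm N^{-10}$. All three guarantees are preserved. ∎

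### A.6 Proof of Theorem 1

Put $\delta_0=c/\log^2N$. By the definition of $k$, a singular value decomposition yields a subspace of codimension $k$ on which
$$|Wv|^2\le\delta_0^2(|v|^2+|Mv|^2).$$
Use orthonormal coordinates $z$ on this subspace and $a$ on its orthogonal complement. Restrict $M$ to the subspace. Every slope $A$ of every network $g(a,\cdot)$ then satisfies $\|(A-M)C_1^{1/2}\|\le\delta_0$, where $C_1=(I+M^TM)^{-1}$.

With $\tau=\min(t,1)$, we have $Q_t\preceq\tau I$ and $\tau C_t\preceq C_1$. Hence
$$\|Q_t^{1/2}(A-M)C_t^{1/2}\|\le\delta_0.$$
The matrix (9) has orthonormal columns when $A=M$. Thus (5) holds with $\kappa=4$, and the left side of (6) is at most $2\delta_0$. Take $c=c_0/16$ and apply Theorem 2. ∎

### A.7 Proof of Corollary 1

We verify $N^{L+1}$-stability. Implied constants depend only on $L$. Put $\eta=(S/\min_{\ell\ge1}D^\ell)^{1/2}$. Each event below fails with probability $e^{-\Omega(S)}$, which suffices because $S\ge K_L\log N$.

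We have $\sqrt2\,\|W^\ell\|\le N$ for all $\ell$, so the whitened network is $N^{L+1}$-Lipschitz. On the exceptional event we replace the network by zero, which changes the error bounds by $e^{-\Omega(S)}$.

**One layer.** Fix $z,z'$ and condition on the layers before $\ell$. The pre-activations at $z$ are $h_i=\langle\bar w_i,v\rangle$. Here the $\bar w_i$ are independent standard Gaussian vectors, and $v$ is the input of the layer divided by $\sqrt{D^{\ell-1}}$, with $b$ appended. Let $w_i$ be $\bar w_i$ without its last coordinate.

Let $\hat W^\ell$ have rows $w_i^T/\sqrt{D^\ell}$. Starting from $J^0=H^0=I$, define
$$J^\ell=\mathrm{diag}(\rho'(h_i))\,\hat W^\ell J^{\ell-1},\qquad H^\ell=\hat W^\ell H^{\ell-1},$$
omitting the diagonal factor in the last layer. Define $h_i'$, $v'$ and $J'^\ell$ in the same way at $z'$. Write $J,J',H$ for the matrices at $\ell=L$. The whitened slope is $A(z)=\sqrt\beta\,J$.

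Let $\mu=(\rho_++\rho_-)/2\ge2^{-1/2}$. By the symmetry $\bar w_i\mapsto-\bar w_i$, the mean of $\rho'(h_i)^mw_iw_i^T$ is $I$, $\mu I$ and $I$ for $m=0,1,2$. The columns of $J^{\ell-1},J'^{\ell-1},H^{\ell-1}$ span a space of dimension at most $3S$. Bernstein's inequality and a $1/4$-net show that, on this space, the three empirical averages are within $O(\eta)$ of their means. By induction,
$$J^TJ=I+O(\eta),\qquad H^TH=I+O(\eta),\qquad H^TJ=\mu^{L-1}I+O(\eta),\tag{20}$$
and likewise for $J'$.

**Nearby inputs.** Put $\vartheta=|v-v'|/|v|$. By Bernstein's inequality, each layer at most doubles $|v-v'|$ and at most halves $|v|$. So $\vartheta=O(|z-z'|/|z|)$ in all layers.

Let $I_i$ indicate that $h_i$ and $h_i'$ have different signs. This event has probability at most $\vartheta$. It depends only on the polar angle of the projection of $\bar w_i$ on a plane containing $v$ and $v'$. For a unit vector $e$, the quantity $\langle w_i,e\rangle^2$ is bounded by a $\chi^2_3$ variable independent of that angle. Hence
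$$\mathbb E\exp\big(I_i\langle w_i,e\rangle^2/4\big)\le1+2\vartheta.$$
A Chernoff bound and the same net give $(D^\ell)^{-1}\sum_iI_i\langle w_i,e\rangle^2=O(\vartheta+\eta^2)$, uniformly over unit vectors in the span. Induction over the layers yields
$$\|J-J'\|=O\big(\sqrt{|z-z'|/|z|}+\eta\big).\tag{21}$$

**Stability.** Take $M=\sqrt\beta\,H(H^TH)^{-1/2}$, which depends only on the weights. Then $M^TM=\beta I$, and $C_t=(1+\tau\beta)^{-1}I$ with $\tau=\min(t,1)$.

By (20), both $\Pi J$ and $\Pi J'$ equal $\mu^{L-1}H+O(\eta)$. Since $\tau\Pi\preceq Q_t\preceq\tau I$, condition (5) holds with $\kappa=2^{L+1}$.

For $t\le1$, the left side of (6) is at most $\|\Pi(J-J')\|=O(\eta)$. For $t>1$, Gaussian concentration gives $|z-z'|/|z|=O(\beta^{-1/2})$. By (20) and (21), the left side of (6) is then
$$O\big(\min(\sqrt\beta,\ \beta^{-1/4}+\eta)\big).$$
For large $K_L$, both bounds are below the threshold in (6). Apply Theorem 2 with $k=0$. ∎

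### A.8 Proof of Proposition 1

Cut each coordinate axis into $q$ intervals of equal Gaussian mass, and let $\iota(z)\in\{1,\dots,q\}^k$ be the cell of $z$. Let $d(z)$ be the distance from $z$ to the cutting hyperplanes. For a uniformly random permutation $\pi$ of the cells and $\theta=8\sqrt{\log2k}$, define
$$g(z)=\theta\,\min\big(1,100kq\,d(z)\big)\,\pi(\iota(z)).$$
This map is CPA and satisfies the stated Lipschitz bound.

With probability at least $0.99$, the minimum equals 1. In that case $x$ coincides with $x'=\theta\pi(\iota(z))+\xi$, which is independent of $\pi$. With probability at least $0.98$, rounding $x/\theta$ gives $\pi(\iota(z))$.

It follows that a sampler with expected error $1/4$, run on $x'$, finds the preimage under $\pi$ of the rounding of $x'/\theta$ with probability more than $1/2$. Each evaluation of $g$ reveals at most one value of $\pi$. With $m$ evaluations, the success probability is therefore at most $(m+1)/q^k$. ∎

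### A.9 Proof of Proposition 2

Take a 3-CNF formula with $S\ge2$ variables and $m$ clauses. Represent each literal by $l(z)=\pm z_i$, and set
$$\psi(z)=\Big(1-\sum_{\text{clauses}}\Big(1-\sum_{l\in\text{clause}}l(z)_+\Big)_+\Big)_+.$$
This ReLU network is $3m$-Lipschitz. Let $N=\max(N_0,S)$, $\theta=1/(3mN)$ and $g=\theta\psi$. Then $g$ is $1/N$-Lipschitz, so $k=0$. Take $x=4S/\theta$.

If the formula is unsatisfiable, then for every $z$ some clause has no literal with $l(z)>0$. Thus $\psi\equiv0$ and $p(x)=\phi(x;0,1)$.

If it is satisfiable, then $\psi=1$ whenever $z$ has the signs of a satisfying assignment and all $|z_i|\ge1$. This set has Gaussian mass at least $7^{-S}$, so
$$p(x)/\phi(x;0,1)\ge7^{-S}e^{4S-1/2}\ge e^S>4.$$
An approximation within a factor 2 distinguishes the two cases. ∎
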